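# EXACT AND RATE-OPTIMAL ESTIMATION OF THE CHANGE POINT IN A LARGE FACTOR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the change point of a large factor model can be estimated without error. The factors may be strong or weak, their number may change, and the break may shrink with the sample size. We define an effective break size $\kappa$ and construct an estimator that equals the true change point with probability tending to one whenever $\kappa\to\infty$. In the minimax sense, no estimator can do so when $\kappa$ is bounded. For strong factors, the condition is that the squared displacement $d$ of the loading space dominates $1+\sqrt{N/T}$. For smaller breaks above a noise floor, the same estimator has error of order $[\rho^2+d^2/(d+N/T)]^{-1}$, where $\rho$ is the normalized change in the second moments of the common component. This rate is minimax optimal. The estimator requires neither the type or size of the break nor the number of factors. The errors may be heteroskedastic and dependent over time and across series.

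**Keywords:** large factor model, change point, exact recovery, weak factors, shrinking break, minimax rate

**JEL Classification:** C13; C33; C38.

## 1 INTRODUCTION

Factor models summarize a panel of $N$ series over $T$ periods by a few latent variables. Over long samples the loadings tend to change, and the date of the change decides which observations may be pooled in later analysis. Baltagi, Kao and Wang (2017), henceforth BKW, estimate this date by least squares from the second moments of the full-sample principal components. Their main theorem states that the error is $O_p(1)$ when the factors are strong and the break is of fixed size. Baltagi, Kao and Wang (2021) extend it to several breaks.

Later work shows that some breaks can be dated exactly, meaning that the estimator equals the true date with probability tending to one. Ma and Su (2018) and Bai, Han and Shi (2020) obtain such results for a constant number of factors. The latter allow breaks of squared size $N^\alpha$, under conditions on the relative growth of $N$ and $T$, but exclude rotational breaks, which leave the loading space unchanged. Duan, Bai and Han (2023) study a quasi-maximum likelihood estimator with strong pseudo factors. It is exact for nonrotational breaks when $N/T$ has a positive finite limit, and has error $O_p(1)$ for rotational breaks. They leave shrinking breaks open, and Duan, Bai and Han (2026) treat several breaks of fixed size. Gurdogan and Menz (2026) give a sharp pathwise condition under which a regularized version of this estimator is consistent for the break fraction. Liu and Zhang (2022) and Jia, Hu and Gao (2026) allow weaker factors and obtain rates for the break fraction from the serial dependence of the factors.

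These results concern particular estimators. They do not say which breaks can be dated exactly by any method, or what the best rate is for the others. Lower bounds are known for related problems, such as covariance changes (Wang, Yu and Rinaldo, 2021) and mean breaks in panels (Reale, Price and Robertson, 2026). A factor model has an added difficulty: the informative directions may have variances of very different orders, and some may be too weak to estimate consistently.

We address both questions through one quantity, the effective break size $\kappa$ in (3) below.

First, exact dating is possible if and only if $\kappa\to\infty$. No condition on factor strength is needed. For example, an emerging factor, or a displacement of the loading space, is dated exactly once its squared size dominates $1+\sqrt{N/T}$. When $N$ is much larger than $T$, this is far below $N/T$, the squared error of the least squares estimator of the loadings with *observed* factors.

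Second, when $\kappa$ is bounded but dominates an explicit noise floor, the optimal rate is $\kappa^{-2}$. This covers shrinking rotational, nonrotational and mixed breaks. One estimator attains both results.

Several ingredients are borrowed. The conversion of a loading break into a break in second moments is that of BKW. The cross data matrix is due to Yata and Aoshima (2010). Projection on directions learned from an independent subsample is used by Wang et al. (2021), and training on the two ends of the sample by Liu and Zhang (2022). Our selection rule is a variant of the method of Lepski (1991). Expressions of the form $d^2/(d+N/T)$ are familiar from Gaussian clustering; see Giraud and Verzelen (2019) and Ndaoud (2022).

Our conditions on the loadings are much weaker than those of BKW, but our conditions on the errors are not implied by theirs. In particular, observations a fixed fraction of the sample apart must be asymptotically independent. We therefore also show that, under the assumptions of BKW and a nondegeneracy condition, a local correction makes their estimator exact for every nonrotational break, without requiring $N$ and $T$ to be proportional.

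Section 2 sets out the model. Section 3 defines $\kappa$ and lists the assumptions. Section 4 gives the estimator and the main theorem, and Section 5 the lower bounds. Section 6 treats the correction of the BKW estimator, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 NOTATION AND PRELIMINARIES

We observe $N$-vectors

$$x_t=\begin{cases}\Lambda_1f_{1,t}+e_t,&1\le t\le k_0,\\ \Lambda_2f_{2,t}+e_t,&k_0<t\le T.\end{cases}\tag{1}$$

The nonrandom matrix $\Lambda_j$ is $N\times r_j$ and has full column rank. The active factors are $f_{j,t}=D_j'f_t$, where $f_t$ is an $r$-vector and $D_j$ is a nonrandom $r\times r_j$ matrix with orthonormal columns. Any pair of $N\times r$ loading matrices, of any ranks, can be written in this way. One of $r_1,r_2$ may be zero. Put $\Sigma_j=\Lambda_j\Lambda_j'$.

All parameters may depend on $(N,T)$, and limits are taken as $(N,T)\to\infty$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the Moore–Penrose inverse, and $P_A$ for the projection on the column space of $A$. The symbol $\asymp$ means equality up to constant factors. Set

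$$\delta_{NT}=\min\{\sqrt N,\sqrt T\},\qquad h=N/T,\qquad \nu=1+\sqrt h,$$

$$\phi(x)=\frac{x^2}{x+h},\qquad \psi(x)=\frac{x}{\sqrt{x^2+x+h}}\qquad(x\ge0).$$

Both functions are increasing, and $\psi^2=\phi/(1+\phi)$. Since $1/\phi(x)=1/x+h/x^2$, we have $\phi(x)\to\infty$ if and only if $x/\nu\to\infty$.

Let $\zeta_t=(f_t',e_t')'$. The mixing coefficient $\beta_{NT}(m)$ is the maximum over $t$ of the total variation distance between the joint law of $(\zeta_1,\dots,\zeta_t)$ and $(\zeta_{t+m},\dots,\zeta_T)$ and the product of their laws.

## 3 EQUIVALENT REPRESENTATION AND ASSUMPTIONS

Let $q=r_1+r_2$ and

$$\Gamma=[\Lambda_1,\Lambda_2],\qquad K=\Gamma'\Gamma,\qquad J=\operatorname{diag}(-I_{r_1},I_{r_2}).$$

With $g_t=(f_{1,t}',0')'$ before the break and $g_t=(0',f_{2,t}')'$ after it, the model becomes

$$x_t=\Gamma g_t+e_t,\qquad \Sigma_2-\Sigma_1=\Gamma J\Gamma'.\tag{2}$$

Unlike BKW, we do not reduce $\Gamma$ to full column rank. The eigenvalues of $K$ may be of any order.

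For $v\in\mathbb R^q$, the common component of the linear combination $(\Gamma v)'x_t$ has second moment $S_j(v)=\|\Lambda_j'\Gamma v\|^2$ in regime $j$. If $\Gamma$ is replaced by an estimate with squared error of order $h$, the idiosyncratic variance of this combination is of order $\omega(v)^2=\|\Gamma v\|^2+h\|v\|^2$. We define the *effective break size* as

$$\kappa=\max_{v\ne0}\frac{|S_2(v)-S_1(v)|}{2\min\{S_1(v),S_2(v)\}+\omega(v)^2}.\tag{3}$$

Because $S_2-S_1=v'KJKv$ and $S_1+S_2=v'K^2v$, it has the closed form

$$\kappa=\frac{\mu}{1-\mu},\qquad \mu=\|\Psi J\Psi\|<1,\qquad \Psi=\psi(K).\tag{4}$$

Let $s$ be the smallest of the nonzero eigenvalues of $\Sigma_1$ and $\Sigma_2$. The *noise floor* is

$$\eta=T^{-1/2}+\min\{1,\phi(s)^{-1/2}\}.$$

Two simpler quantities help to interpret $\kappa$. Let $\rho=\|\Sigma_2-\Sigma_1\|/N$, and let $d$ be the $(\min\{r_1,r_2\}+1)$th largest eigenvalue of $K$. Thus $d$ is the strength of the first extra pseudo factor, and $d=0$ for a rotational break. We call the factors *strong* if the eigenvalues of $\Lambda_j'\Lambda_j/N$ are bounded away from zero and infinity.

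**Proposition 1** *(1) For arbitrary loadings, $\kappa\ge\phi(d)$.*

*(2) If the factors are strong, then $d\asymp N\|P_{\Lambda_1}-P_{\Lambda_2}\|^2$ and $\eta\asymp1/\delta_{NT}$. Moreover, $\kappa$ is bounded if and only if $d/\nu$ is bounded, and in that case*

$$\kappa^2+1/T\asymp\rho^2+\phi(d)+1/T.$$

In the following assumptions, $M$ is a constant that need not be known.

**Assumption 1** *For known constants $\tau\in(0,1/2)$ and $R$, we have $r\le R$ and $k_0\in\mathcal K=\{k:\tau T\le k\le(1-\tau)T\}$.*

**Assumption 2** *For every $t$, $\mathbb Ef_tf_t'=I_r$, $\mathbb Ee_tf_t'=0$ and $\|\mathbb Ee_te_t'\|\le M$.*

**Assumption 3** *For all nonrandom unit vectors $u,w\in\mathbb R^{r+N}$ and every interval of dates $\mathcal I$,*

$$\mathbb E\max_{\mathcal J}\Big|\sum_{t\in\mathcal J}u'(\zeta_t\zeta_t'-\mathbb E\zeta_t\zeta_t')w\Big|^2\le M|\mathcal I|,$$

*where $\mathcal J$ ranges over the subintervals of $\mathcal I$.*

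**Assumption 4** *For every nonrandom orthogonal projection $P$, $\mathbb E\|P[e_1,\dots,e_T]\|^2\le M(T+\operatorname{rank}P)$.*

**Assumption 5** *For every $\epsilon>0$, $\beta_{NT}(\lfloor\epsilon T\rfloor)\to0$.*

**Assumption 6** *As $x\downarrow0$, $P(|u'f_t|\le x)\to0$ uniformly over unit vectors $u$, over $t\in\{k_0,k_0+1\}$ and over $(N,T)$.*

Assumption 1 is the usual trimming condition. Assumption 2 normalizes the factors and lets the error covariance vary freely over time, including at $k_0$. Assumption 3 plays the role of the Hajek–Renyi condition in BKW, but also covers the errors. By the maximal inequality of McLeish (1975), it holds if unit linear combinations of $\zeta_t$ have bounded eighth moments and $\zeta_t$ is strongly mixing at a uniform geometric rate. Assumption 4 extends the usual bound on the largest error eigenvalue to projections. By a covering argument, it holds if the stacked error vector is sub-Gaussian with bounded norm.

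Assumption 5 involves no rate of decay. It does not restrict $N$ if the data are $m$-dependent. For Gaussian autoregressive factors and errors as in the simulations of BKW, Pinsker's inequality gives $\beta_{NT}(m)\le C\sqrt N\varrho^m$ with $\varrho<1$, so $\log N=o(T)$ suffices. Assumption 6 is used only for exact dating. A condition of this kind is unavoidable, because an observation with $f_t=0$ does not reveal which loadings were in force.

## 4 ESTIMATING THE CHANGE POINT

Let $n=\lfloor\tau T/6\rfloor$ and define the blocks of dates

$$\mathcal A_1=(0,n],\quad\mathcal B_1=(2n,3n],\quad\mathcal C_1=(4n,5n],\quad\mathcal W=(6n,T-6n].$$

Let $\mathcal A_2,\mathcal B_2,\mathcal C_2$ be the images of the first three under $t\mapsto T+1-t$. Blocks with subscript $j$ lie in regime $j$. Write $X_{\mathcal I}$ for the matrix with columns $x_t$, $t\in\mathcal I$. Ties below are broken by any fixed rule.

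*Step 1: dimension reduction.* Let $U_j$ contain the $R$ leading left singular vectors of the $n\times n$ matrix $X_{\mathcal A_j}'X_{\mathcal B_j}$. Let $Q$ be an orthonormal basis for the columns of $[X_{\mathcal A_1}U_1,X_{\mathcal A_2}U_2]$, completed by a fixed rule to $p=2R$ columns if necessary. Set

$$y_t=Q'x_t,\qquad\hat\Sigma_j=\frac1n\sum_{t\in\mathcal C_j}y_ty_t'.$$

*Step 2: candidate dates.* Each candidate $i$ consists of a date $\hat k_i$, an error scale $m_i$ and a score $z_i$.

Let $\theta_1,\dots,\theta_p$ be orthonormal eigenvectors of $I+\hat\Sigma_1+\hat\Sigma_2$, with eigenvalues $\hat\ell_1,\dots,\hat\ell_p$. For each pair $(a,b)$, put $\hat\Delta_{ab}=\theta_a'(\hat\Sigma_2-\hat\Sigma_1)\theta_b$ and

$$\hat k_{ab}=\arg\min_{k\in\mathcal K}\ \hat\Delta_{ab}\sum_{t=6n+1}^k\theta_a'\Big(y_ty_t'-\frac{\hat\Sigma_1+\hat\Sigma_2}2\Big)\theta_b,\tag{5}$$

$$m_{ab}=\hat\ell_a\hat\ell_b/\hat\Delta_{ab}^2,\qquad z_{ab}=\min\{|\hat\Delta_{ab}|,\sqrt{T/m_{ab}}\}.$$

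By the Cauchy–Schwarz inequality, $m_{ab}\in(1,\infty]$.

One further candidate uses the largest variance ratio,

$$z_*=\max_{j\in\{1,2\}}\ \max_{w\ne0}\frac{w'(I+\hat\Sigma_{3-j})w}{w'(I+\hat\Sigma_j)w}.$$

Let $(\hat\jmath,\hat w)$ attain the maximum, with the denominator normalized to one. Set $m_*=1$ and

$$\hat k_*=\arg\min_{k\in\mathcal K}\ (-1)^{\hat\jmath+1}\sum_{t=6n+1}^k\big[(\hat w'y_t)^2-\sqrt{z_*}\big].\tag{6}$$

*Step 3: selection.* Call candidate $i$ *admissible* if

$$|\hat k_i-\hat k_l|\le z_im_l\quad\text{for every candidate }l\text{ with }z_l>z_i.\tag{7}$$

A candidate with the highest score is always admissible. The estimator $\hat k$ is the date of the admissible candidate with the smallest error scale.

**Theorem 1** *Let Assumptions 1–5 hold, with arbitrary loadings.*

*(1) If $\kappa/\eta\to\infty$, then $\hat k-k_0=O_p(1+\kappa^{-2})$.*

*(2) If $\kappa\to\infty$ and Assumption 6 holds, then $P(\hat k=k_0)\to1$.*

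*Hence, under Assumptions 1–6, $\kappa/\eta\to\infty$ implies $\hat k-k_0=O_p(\kappa^{-2})$.*

The proof follows the three steps. The product of two independent error blocks has norm of order $T+\sqrt{NT}$, whereas the product of a block with itself has norm of order $T+N$. This is why Step 1 works down to $1+\sqrt{N/T}$. The columns of $Q$ need not estimate the loading space consistently. They only need to span combinations that attain the contrast in (3) up to a constant.

In Step 2, a candidate with a large score has error of order $m_i$. A candidate with a bounded score may reflect nothing but heteroskedasticity. Rule (7) lets such a candidate move the estimate only by a bounded multiple of the error already achieved, so no threshold for the scores has to be chosen.

**Corollary 1** *Let Assumptions 1–6 hold.*

*(1) For arbitrary loadings, $P(\hat k=k_0)\to1$ if $d/(1+\sqrt{N/T})\to\infty$.*

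*(2) Suppose the factors are strong, and put $\mathcal S=\rho^2+d^2/(d+N/T)$. If $\delta_{NT}^2\mathcal S\to\infty$, then $\hat k-k_0=O_p(1/\mathcal S)$.*

In the setting of BKW, $\rho$ is bounded away from zero, and either $d=0$ or $d\asymp N$. The corollary gives $O_p(1)$ in the first case and exact dating in the second. For $d\asymp N^\alpha$ with $\alpha>0$, exact dating requires only $N^{1-2\alpha}/T\to0$, which is automatic when $\alpha\ge1/2$. For a shrinking rotational break, the rate is $\rho^{-2}$.

**Remark 1** *Exact dating does not require an extra pseudo factor. With one factor and $\Lambda_2=c\Lambda_1$, formula (4) gives $\mu=\psi(\|K\|)^2|1-c^2|/(1+c^2)$. If $\|\Lambda_1\|^2\asymp N$ and $c\to0$, however slowly, then $\kappa\to\infty$ although $d=0$.*

**Remark 2** *In case (2) of Theorem 1, any statistic computed from the split at $\hat k$ equals the one computed from the split at $k_0$ with probability tending to one. Estimation of the number of factors and inference on factors and loadings may then proceed as if the date were known.*

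## 5 BOUNDING THE ATTAINABLE ACCURACY

We now show that neither the condition for exact dating nor the rate can be improved. Fix any $(\Lambda_1,\Lambda_2)$. For an orthogonal $N\times N$ matrix $O$, let $\mathbb P_{O,k}$ be the law of the data when the loadings are $(O\Lambda_1,O\Lambda_2)$, the change point is $k$, and the $\zeta_t$ are independent standard normal vectors. These models satisfy Assumptions 2–6 and share the same $K$, $\kappa$ and $\eta$. The estimators below may use $(\Lambda_1,\Lambda_2)$, so only the orientation $O$ and the date are unknown.

**Theorem 2** *For every $\bar\kappa<\infty$ there is $c>0$, depending only on $\bar\kappa$ and $R$, with the following property. Suppose $r\le R$, $N\ge2R$, $|\mathcal K|\ge2$ and $\kappa\le\bar\kappa$. Then every estimator $\bar k$ satisfies*

$$\sup_{O,\ k\in\mathcal K}\mathbb P_{O,k}(\bar k\ne k)\ge c.\tag{8}$$

*If also $\phi(s)\ge1$, then*

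$$\sup_{O,\ k\in\mathcal K}\mathbb P_{O,k}\Big(|\bar k-k|\ge\tfrac12\min\{\kappa^{-2},|\mathcal K|-1\}\Big)\ge c.\tag{9}$$

Theorem 1 holds along every sequence of parameters, and hence uniformly in $(O,k)$. Together with (8), it shows that **for any sequence of loadings, exact dating uniformly in $(O,k)$ is possible if and only if $\kappa\to\infty$**. For strong factors this is equivalent to $d/(1+\sqrt{N/T})\to\infty$.

If $\kappa$ is bounded and $\kappa/\eta\to\infty$, then $\phi(s)\to\infty$ and $\kappa^{-2}=o(T)$. Thus (9) matches the rates in Theorem 1 and Corollary 1(2) throughout the range in which dating is not exact.

**Remark 3** *Neither term of the noise floor can be dropped. If $\phi(s)\ge1$ and $T\kappa^2$ is bounded, (9) rules out uniformly consistent estimation of $k_0/T$. For the other term, take one factor with $\|\Lambda_1\|^2=\|\Lambda_2\|^2=N$, let the sine of the angle between the loadings be $1/N$, and let $T\ge N^2$. Then $\|\Sigma_2-\Sigma_1\|=1$, and $\kappa\asymp\eta\asymp N^{-1/2}$ by Proposition 1. Let the factors and errors be Gaussian and independent, with error covariance $2I$ before the break and $2I+\Sigma_1-\Sigma_2$ after it. The assumptions hold, but the $x_t$ are i.i.d. and $k_0$ is not identified. We claim no upper bound when $\kappa=O(\eta)$.*

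## 6 REFINING THE LEAST SQUARES ESTIMATOR

This section uses the assumptions of BKW in place of Assumptions 1–5. Let $\tilde g_t$ be their full-sample principal components and $\tilde k$ their estimator. Let $\tilde\Sigma_1$ and $\tilde\Sigma_2$ be the averages of $\tilde g_t\tilde g_t'$ over $t\le\tilde k$ and $t>\tilde k$. Write $\tilde P_j$ for the projection on the eigenvectors of $\tilde\Sigma_j$ with eigenvalues below $1/\delta_{NT}$.

We search the dates with $|t-\tilde k|\le\delta_{NT}^{1/2}$.

- If $\tilde P_1\ne0$, let $\check k+1$ be the first such date with $\|\tilde P_1\tilde g_t\|^2>1/\delta_{NT}$.
- If $\tilde P_1=0\ne\tilde P_2$, let $\check k$ be the last such date with $\|\tilde P_2\tilde g_t\|^2>1/\delta_{NT}$.
- Otherwise, or if no such date exists, let $\check k=\tilde k$.

**Theorem 3** *Suppose that the hypotheses of Theorem 1 of BKW hold (their Assumptions 1–8, and 9 or 10), together with Assumption 6 above. If the loading spaces before and after the break differ, then $P(\check k=k_0)\to1$. If they coincide, then $P(\check k=\tilde k)\to1$.*

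The link between singular second moments and exact dating is due to Duan et al. (2023), and Ma and Tu (2023) also refine an $O_p(1)$ estimator to an exact one. Compared with the exact dating theorem of Duan et al. (2023), Theorem 3 needs neither proportional growth of $N$ and $T$ nor lower bounds on the error variances.

## 7 CONCLUSIONS

The change point of a large factor model can be dated exactly if and only if the effective break size $\kappa$ diverges. For bounded $\kappa$ above the noise floor, the minimax rate is $\kappa^{-2}$. One estimator attains both results, given a trimming fraction and an upper bound on the number of factors.

The results concern thresholds and rates. The sample splitting is wasteful in terms of constants, and we have not studied finite sample performance. Efficient versions of the estimator, its limit distribution, and the case of several breaks remain open.

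## APPENDIX

The letters $C$ and $c$ denote positive constants that do not depend on $(N,T)$ and may change from line to line. Lemmas 1–3 are stated and proved in Section F.

The estimator $\hat k$ uses seven blocks, separated by gaps of $n$ dates. Splitting off one block at a time shows that the joint law of their $\zeta_t$ is within $6\beta_{NT}(n)=o(1)$ of the product of the block laws in total variation. In Section B and Lemma 3 we therefore take the seven blocks to be independent.

### A PROOF OF PROPOSITION 1

**Proof.** (1) Suppose $d>0$, and let $j$ be a regime with $r_j=\min\{r_1,r_2\}$. The span of the $r_j+1$ leading eigenvectors of $K$ contains a unit vector $\alpha$ whose $r_j$ coordinates for regime $j$ vanish. For $v=K^\dagger\alpha$ we have $S_j(v)=0$, $S_{3-j}(v)=1$ and $\omega(v)^2\le1/d+h/d^2$. Hence $\kappa\ge\phi(d)$.

(2) Write $P_j=P_{\Lambda_j}$. Then $cN(P_1+P_2)\preceq\Gamma\Gamma'\preceq CN(P_1+P_2)$. The $q$ leading eigenvalues of $P_1+P_2$ are $1\pm\cos\vartheta_i$, where the $\vartheta_i$ are the principal angles, together with $|r_1-r_2|$ ones. If $r_1\ne r_2$, then $d\asymp N$ and $\|P_1-P_2\|=1$. If $r_1=r_2$, then $d\asymp N(1-\cos\vartheta_{\max})$ and $\|P_1-P_2\|=\sin\vartheta_{\max}$. In both cases $d\asymp N\|P_1-P_2\|^2$. Also $\phi(s)\asymp N$, so $\eta\asymp1/\delta_{NT}$.

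If $d/\nu$ is unbounded, so is $\kappa$ by part (1). Suppose $d\le C\nu$. For $w=\Gamma v$ and either $j$,

$$S_{3-j}\le CN\|P_{3-j}w\|^2\le CN\big(\|P_jw\|^2+\|P_1-P_2\|^2\|w\|^2\big)\le C(S_j+\nu\|w\|^2).$$

Since $\|w\|^2\le\|v\|\|Kv\|$, we have $\nu\|w\|^2\le\omega^2+\omega\sqrt{S_1+S_2}$. These inequalities give $S_1+S_2\le C(\min\{S_1,S_2\}+\omega^2)$, so $\kappa$ is bounded.

In this case $r_1=r_2$ eventually, because $N/\nu\to\infty$, and $\phi(d)$ is bounded. With $\gamma$ as in Lemma 1, that lemma gives $\kappa\asymp\mu\asymp\gamma+\sqrt{\phi(d)}$. From $N\rho=\|K^{1/2}JK^{1/2}\|$ we get

$$s\gamma\le N\rho\le\|K\|\gamma+2\sqrt{\|K\|d},$$

so $c\gamma\le\rho\le C(\gamma+\sqrt{d/N})$. Finally, $d/N\le1/T$ if $d\le h$, and $d\le2\phi(d)$ otherwise. The last assertion follows. ■

### B PROOF OF THEOREM 1

**Proof.** By passing to subsequences, we may assume that either $\kappa\to\infty$ or $\kappa$ is bounded. Fix $\epsilon>0$. Constants may depend on $\epsilon$, and $(N,T)$ is taken large.

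*Step 1: second moments.* Let $\mathcal F$ be generated by the six blocks other than $\mathcal W$. Put $\Omega_j=Q'\Sigma_jQ$ and $|u|_j^2=u'(I+\Omega_j)u$. Define

$$\bar Q=\operatorname{diag}(I_r,Q),\qquad\Xi_t=\bar Q'(\zeta_t\zeta_t'-\mathbb E\zeta_t\zeta_t')\bar Q,\qquad B_j=[Q'\Lambda_jD_j',\ I_p].$$

In regime $j$ we have $y_t=B_j\bar Q'\zeta_t$ and $\|B_j'u\|=|u|_j$. For an interval $\mathcal I$ in regime $j$, let $Y_{\mathcal I}$ and $\Xi_{\mathcal I}$ be the averages of $y_ty_t'$ and $\Xi_t$. By Assumption 2,

$$Y_{\mathcal I}=\Omega_j+\Theta_{\mathcal I}+B_j\Xi_{\mathcal I}B_j',\qquad0\preceq\Theta_{\mathcal I}\preceq MI.\tag{10}$$

Since $Q$ is independent of $\mathcal C_j$, Assumption 3 applies conditionally to each entry of $\Xi_{\mathcal C_j}$. There is therefore an event $\mathcal E\in\mathcal F$, of probability at least $1-\epsilon$, on which the conclusions of Lemma 3 hold and $\|\Xi_{\mathcal C_j}\|\le C_0/\sqrt T\le1/2$ for both $j$. We work on $\mathcal E$. By (10),

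$$\tfrac12|u|_j^2\le u'(I+\hat\Sigma_j)u\le(M+2)|u|_j^2\quad\text{for all }u.\tag{11}$$

Call an interval in $\mathcal W$ *adjacent* if it has the form $(k_0-l,k_0]$ or $(k_0,k_0+l]$. Let $\Xi^*(m)$ be the maximum of $\|\Xi_{\mathcal I}\|$ over adjacent intervals of length at least $m$, or zero if there are none. Group the lengths into the ranges $[2^im,2^{i+1}m)$ and apply Assumption 3 given $\mathcal F$. For every $\mathcal F$-measurable $m\ge1$, this gives

$$\mathbb E[\Xi^*(m)^2\mid\mathcal F]\le C\sum_{i\ge0}\frac{2^{i+1}m}{(2^im)^2}\le\frac Cm.\tag{12}$$

*Step 2: candidates with large scores are accurate.* We show that there is a constant $L\ge2$ such that, with conditional probability at least $1-\epsilon$,

$$z_i\ge L\ \Longrightarrow\ |\hat k_i-k_0|\le Lm_i/2\quad\text{for every candidate }i,\tag{13}$$

and, if Assumption 6 holds,

$$z_*\ge L\ \Longrightarrow\ \hat k_*=k_0.\tag{14}$$

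There are $p^2+1$ candidates, and their scores and scales are $\mathcal F$-measurable. It suffices to show that each failure probability tends to zero uniformly as $L\to\infty$. Note that a date $k<k_0$ cannot minimize (5) or (6) if the summands, including the leading factor, have a negative average over $(k,k_0]$. The same is true of $k>k_0$ if they have a positive average over $(k_0,k]$.

Consider a pair with $z_{ab}\ge L$, and put $\sigma_{ab}=(\hat\ell_a\hat\ell_b)^{1/2}=|\hat\Delta_{ab}|\sqrt{m_{ab}}$. By (11), $|\theta_a|_j|\theta_b|_j\le2\sigma_{ab}$. For an adjacent interval $\mathcal I$ in regime $j$ of length at least $Lm_{ab}/2$, (10) yields

$$\begin{aligned}|\theta_a'(Y_{\mathcal I}-\hat\Sigma_j)\theta_b|&\le2M+2\sigma_{ab}\big[C_0T^{-1/2}+\Xi^*(Lm_{ab}/2)\big]\\&\le|\hat\Delta_{ab}|\big[2(M+C_0)/L+2\sqrt{m_{ab}}\,\Xi^*(Lm_{ab}/2)\big].\end{aligned}$$

For large $L$, (12) shows that the last bracket is below $1/2$ except with probability $C/L$. The average summand in (5) then differs by less than $\hat\Delta_{ab}^2/2$ from $-\hat\Delta_{ab}^2/2$ before the break, and from $\hat\Delta_{ab}^2/2$ after it. It has the required signs, which proves (13) for the pair.

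Next suppose $z_*\ge L$. We treat $\hat\jmath=1$; the other case follows by reversing time. The normalization and (11) give

$$\|\hat w\|\le1,\qquad|\hat w|_1^2\le2,\qquad|\hat w|_2^2\ge z_*/(M+2).$$

By (12), choose a constant integer $l_0$ such that $\Xi^*(l_0)\le1/2$ with probability as close to one as desired. On that event, (10) gives

$$\begin{aligned}\hat w'Y_{\mathcal I}\hat w&\le2+M+2\Xi^*(1)&&\text{for all adjacent }\mathcal I\text{ before the break},\\ \hat w'Y_{\mathcal I}\hat w&\ge\frac{z_*}{2(M+2)}-1&&\text{for all adjacent }\mathcal I\text{ after the break with }|\mathcal I|\ge l_0.\end{aligned}$$

The first bound is below $\sqrt{z_*}$ with probability tending to one as $L\to\infty$. The second exceeds $\sqrt{z_*}$ for large $L$. Hence $k_0\le\hat k_*<k_0+l_0$, which gives (13) once $L\ge2l_0$.

The dates $k_0<k<k_0+l_0$ are also excluded if $(\hat w'y_{k_0+1})^2>l_0\sqrt{z_*}$. Now

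$$\hat w'y_{k_0+1}=\alpha'f_{k_0+1}+(Q\hat w)'e_{k_0+1},$$

where $\alpha=D_2\Lambda_2'Q\hat w$ is $\mathcal F$-measurable and $\|\alpha\|^2\ge z_*/(M+2)-1$. The last term has conditional second moment at most $M$. So the probability that the exclusion fails is at most

$$P\big(|\alpha'f_{k_0+1}|\le2\sqrt{l_0}\,z_*^{1/4}\mid\mathcal F\big)+M/\sqrt L.$$

Since $z_*^{1/4}/\|\alpha\|\le CL^{-1/4}$, Assumption 6 makes this tend to zero as $L\to\infty$. This proves (14).

*Step 3: the selection rule.* Suppose (13) holds and some score is at least $L$. Among the candidates with score at least $L$, let $i$ have the smallest error scale. If $z_l>z_i$, then $m_l\ge m_i$ and

$$|\hat k_i-\hat k_l|\le L(m_i+m_l)/2\le z_im_l.$$

Thus $i$ is admissible, and the selected candidate $i'$ has $m_{i'}\le m_i$. If $z_{i'}\ge L$, its error is at most $Lm_i/2$. If $z_{i'}<L$, then $z_i>z_{i'}$, and (7) gives $|\hat k_{i'}-\hat k_i|\le Lm_i$. In either case,

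$$|\hat k-k_0|\le\tfrac32L\min\{m_i:z_i\ge L\}.\tag{15}$$

Moreover, $z_*\ge L$ implies $\hat k=\hat k_*$, because $m_*$ is strictly the smallest scale.

*Step 4: the case $\kappa\to\infty$.* Let $v$ attain (3), with the denominator equal to one. For some $j$ we have $S_j(v)\le1$, $S_{3-j}(v)\ge\kappa$ and $\omega(v)\le1$. Lemma 3 provides $u$ with $\|u\|\le C$ and $\|\Gamma'Qu-Kv\|\le C$. Hence $|u|_j\le C$ and $|u|_{3-j}\ge\sqrt\kappa-C$. By (11), $z_*\ge c\kappa\ge L$ eventually. Then (15) gives $|\hat k-k_0|\le3L/2$, and under Assumption 6, (14) gives $\hat k=k_0$.

*Step 5: the case of bounded $\kappa$.* Here $\eta\to0$, $\phi(s)\to\infty$, $\mu\asymp\kappa$ and $\mu/\eta\to\infty$. By Lemma 1 there are unit vectors $\alpha=\Pi\alpha$ and $\alpha^*$ with $\alpha'\Psi J\Psi\alpha^*\ge\mu/10$. Put $v=(K^2+K+hI)^{-1/2}\alpha$, and define $v^*$ from $\alpha^*$ in the same way. Then $Kv=\Psi\alpha$, $Kv^*=\Psi\alpha^*$, $\omega(v^*)\le1$, and

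$$\omega(v)^2=1-\|\Psi\alpha\|^2\le\frac1{1+\phi(s)}\le\eta^2.$$

Lemma 3 provides $u,u^*$ with $\|u\|\le C\eta$ and $\|u^*\|\le C$, such that $\Gamma'Qu$ and $\Gamma'Qu^*$ are within $C\eta$ of $\Psi\alpha$ and $\Psi\alpha^*$. Consequently $|u|_j,|u^*|_j\le C$ for both $j$, and

$$u'(\Omega_2-\Omega_1)u^*=(\Gamma'Qu)'J(\Gamma'Qu^*)\ge\mu/10-C\eta\ge\mu/20.$$

Put $u_a=\theta_a'u$, $u_b^*=\theta_b'u^*$ and $\Delta_{ab}=\theta_a'(\Omega_2-\Omega_1)\theta_b$. Some pair satisfies $|u_au_b^*\Delta_{ab}|\ge\mu/(20p^2)$. We have $|u_au_b^*|\le C\eta$. By (11), $\hat\ell_au_a^2$ and $\hat\ell_bu_b^{*2}$ are bounded, so also $|u_au_b^*|\le C/\sigma_{ab}$. Therefore

$$|\Delta_{ab}|\ge c\mu(\eta^{-1}+\sigma_{ab}).$$

By (10), $|\hat\Delta_{ab}-\Delta_{ab}|\le2M+4C_0\sigma_{ab}/\sqrt T$. This is negligible relative to the lower bound, because $\mu/\eta\to\infty$ and $\mu\sqrt T\to\infty$. Hence $m_{ab}\le C\mu^{-2}$ and $z_{ab}\ge c\mu/\eta\ge L$ eventually. Now (15) gives $|\hat k-k_0|\le C\kappa^{-2}$.

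The conclusions of Steps 4 and 5 hold with probability at least $1-2\epsilon$. As $\epsilon$ is arbitrary, the theorem follows. ■

### C PROOF OF COROLLARY 1

**Proof.** Part (1) follows from Proposition 1(1) and Theorem 1(2). For part (2), pass to subsequences. Since $\rho$ is bounded, $\mathcal S\to\infty$ implies $\phi(d)\to\infty$, and part (1) applies. If $\mathcal S$ is bounded, Proposition 1(2) and $T\mathcal S\to\infty$ give $\kappa^2\asymp\mathcal S$. Then $\kappa/\eta\to\infty$, and Theorem 1(1) applies. ■

### D PROOF OF THEOREM 2

**Proof.** Use coordinates in $\mathbb R^q$ in which $K=\operatorname{diag}(\ell_1,\dots,\ell_q)$ with $\ell_1\ge\dots\ge\ell_q$. The $g_t$ are independent, with law $N(0,(I-J)/2)$ before the break and $N(0,(I+J)/2)$ after it. Let $G_a\in\mathbb R^T$ collect their $a$th coordinates. Write $\mathrm{KL}$ for Kullback–Leibler divergence. We compare two dates $k$ and $k'=k+m$ in $\mathcal K$.

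*Step 1: two mixtures.* Let $w_1,\dots,w_q$ be independent $N(0,I_N/N)$ vectors, and let $u_1,\dots,u_q$ be their Gram–Schmidt orthonormalization. The average $\bar{\mathbb P}_k$ of $\mathbb P_{O,k}$ under Haar measure is the law of

$$X=\sum_a\sqrt{\ell_a}\,u_aG_a'+[e_1,\dots,e_T].$$

Let $\mathbb Q_k$ be the law obtained by replacing $u_a$ with $w_a$ whenever $\ell_a\le h$.

We have $w_a=\sum_{i<a}\xi_iu_i+\chi u_a$, where $\mathbb E\xi_i^2=1/N$ and $N\chi^2$ is chi-squared with $N-a+1$ degrees of freedom. Since $|\chi-1|\le|\chi^2-1|$, it follows that $\mathbb E\|w_a-u_a\|^2\le C/N$. Condition on all $w_a$ and $G_a$ and use the joint convexity of $\mathrm{KL}$. For every date $k$,

$$\max\{\mathrm{KL}(\bar{\mathbb P}_k,\mathbb Q_k),\mathrm{KL}(\mathbb Q_k,\bar{\mathbb P}_k)\}\le\tfrac12\mathbb E\Big\|\sum_{\ell_a\le h}\sqrt{\ell_a}(w_a-u_a)G_a'\Big\|_F^2\le\frac{ChT}N=C.\tag{16}$$

*Step 2: moving the date.* Let $\Pi$ project on the first $q_0$ coordinates, for some $0\le q_0\le q$. Suppose $\gamma=\|\Pi J\Pi\|\le\bar\gamma<1$. Put $\phi_0=\max_{a>q_0}\phi(\ell_a)$, with $\phi_0=0$ if $q_0=q$. We claim that

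$$\mathrm{KL}(\mathbb Q_k,\mathbb Q_{k'})\le Cm(\gamma^2+\phi_0),\tag{17}$$

where $C$ depends only on $\bar\gamma$ and $R$.

Append $V=(\Pi g_t)_{k<t\le k'}$ to the data; this can only increase the divergence. On the range of $\Pi$, the two laws of each $\Pi g_t$ have covariances $(I\pm\Pi J\Pi)/2$. Hence the divergence between the two laws of $V$ is at most $Cm\gamma^2$.

To bound the conditional divergence given $V$, we couple the factors. Draw $(g_t)$ under date $k$. Set $g_t^*=g_t$ outside $(k,k']$. Inside this interval, draw $g_t^*$ from the pre-break law conditional on $\Pi g_t^*=\Pi g_t$. Given $V$, this couples the conditional laws of the factors under $k$ and $k'$.

The conditional mean of $g_t^*$ is linear in $\Pi g_t$, with coefficient of norm at most $2/(1-\bar\gamma)$, and its conditional covariance is at most $I$. So all $g_t,g_t^*$ have bounded fourth moments. Also $G_a^*=G_a$ for $a\le q_0$. For the other $a$ they differ in at most $m$ entries, and Cauchy–Schwarz gives

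$$\mathbb E\|G_a-G_a^*\|^2\le Cm,\qquad\mathbb E\|G_aG_a'-G_a^*G_a^{*\prime}\|_F^2\le CTm.$$

The $w_a$ with $\ell_a\le h$ are independent of the $u_a$ with $\ell_a>h$, which come earlier in the orthonormalization. Given these $u_a$ and the factors, the rows of $X$ under $\mathbb Q_k$ are therefore independent and Gaussian. Their means are the rows of $\sum_{\ell_a>h}\sqrt{\ell_a}u_aG_a'$, and their common covariance is $I_T+N^{-1}\sum_{\ell_a\le h}\ell_aG_aG_a'$.

For covariance matrices $W_1,W_2\succeq I$,

$$\mathrm{KL}\big(N(b_1,W_1),N(b_2,W_2)\big)\le\tfrac12\|b_1-b_2\|^2+\tfrac12\|W_1-W_2\|_F^2.$$

Indeed, the covariance part of the divergence is at most its symmetrized version, which equals $\frac12\|W_1^{-1/2}(W_1-W_2)W_2^{-1/2}\|_F^2$. Sum over the $N$ rows and use convexity again. The expected conditional divergence is at most

$$Cm\sum_{a>q_0}\min\{\ell_a,\ell_a^2/h\}\le Cm\phi_0.$$

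The chain rule now gives (17).

*Step 3: reduction to testing.* For any laws $\mathbb P,\mathbb Q$ and any event $\mathcal D$, the data processing inequality gives

$$\mathbb P(\mathcal D)\log\frac1{\mathbb Q(\mathcal D)}\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2.$$

Suppose the right side of (17) is bounded, and take $\mathcal D=\{|\bar k-k|<m/2\}$. If $\bar{\mathbb P}_k(\mathcal D)\ge1/2$, apply this inequality successively along $\bar{\mathbb P}_k,\mathbb Q_k,\mathbb Q_{k'},\bar{\mathbb P}_{k'}$. By (16) and (17), $\bar{\mathbb P}_{k'}(\mathcal D)\ge c$. On $\mathcal D$ we have $|\bar k-k'|>m/2$. So under one of the two dates, and for some $O$, the error is at least $m/2$ with probability at least $\min\{c,1/2\}$.

*Step 4: choice of $\Pi$ and $m$.* Put $\bar\mu=\bar\kappa/(1+\bar\kappa)$. For (8), take $m=1$ and let $\Pi$ select the coordinates with $\psi(\ell_a)^2\ge(1+\bar\mu)/2$. By (4),

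$$\gamma\le\frac{2\bar\mu}{1+\bar\mu}<1,\qquad\phi_0\le\frac{1+\bar\mu}{1-\bar\mu}.$$

For (9), take $m=\min\{\lceil\kappa^{-2}\rceil,|\mathcal K|-1\}$. If $\mu>1/20$, then $m\le400$, and the same $\Pi$ works. If $\mu\le1/20$, take $\Pi$ from Lemma 1. Then $\gamma\le10\mu\le1/2$ and $\psi_0\le5\mu\le1/4$, so $\phi_0=\psi_0^2/(1-\psi_0^2)\le27\mu^2$. Since $m\mu^2\le2$, the right side of (17) is again bounded. ■

### E PROOF OF THEOREM 3

**Proof.** Write $\delta=\delta_{NT}$. In this proof we use the representation of BKW, $x_t=\Gamma_0g_t+e_t$, where $\Gamma_0$ has full column rank, $g_t=Af_t$ before the break and $g_t=Bf_t$ after it. We use the following facts from their paper.

- The matrix $[A,B]$ has full row rank (their Proposition 1).
- The number of pseudo factors is consistently estimated, and $\tilde k-k_0=O_p(1)$ (their Section 4 and Theorem 1).
- Their rotation matrix, denoted here by $H$, converges in probability to a nonsingular $H_0$ (their Lemma 2).

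Their identity (15) and Cauchy–Schwarz give

$$\|\tilde g_t-H'g_t\|^2\le\frac{O_p(1)}{TN^2}\sum_{l=1}^T\big[(e_l'e_t)^2+(g_l'\Gamma_0'e_t)^2+(g_t'\Gamma_0'e_l)^2\big],$$

where the $O_p(1)$ factor does not depend on $t$. Their Assumptions 2, 3 and 5 imply $\mathbb E\sum_l(e_l'e_t)^2\le C(N^2+NT)$ and $\mathbb E\|\Gamma_0'e_t\|^2\le CN$. For any nonrandom set of dates $\mathcal I$, it follows that

$$\sum_{t\in\mathcal I}\|\tilde g_t-H'g_t\|^2=O_p(|\mathcal I|/\delta^2).\tag{18}$$

Replacing $\tilde k$ by $k_0$ changes $\tilde\Sigma_1$ by $O_p(1/T)$. Let $\hat\Sigma_F=k_0^{-1}\sum_{t\le k_0}f_tf_t'$, which has a positive definite limit. By (18), uniformly over unit vectors $u$,

$$(u'\tilde\Sigma_1u)^{1/2}=\|\hat\Sigma_F^{1/2}A'Hu\|+O_p(1/\delta).\tag{19}$$

If $A$ has full row rank, (19) shows that $\tilde P_1=0$ with probability tending to one. The same holds for $B$ and $\tilde P_2$. The loading spaces coincide exactly when both matrices have full row rank, which proves the second assertion.

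Suppose $A$ does not have full row rank. By (19), $\tilde\Sigma_1$ has $\dim\ker A'$ eigenvalues of order $O_p(\delta^{-2})$, and the rest are bounded away from zero. Thus $\tilde P_1$ converges in probability to the projection $P_0\ne0$ on $\ker(A'H_0)$, and $\|A'H\tilde P_1\|=O_p(1/\delta)$. Together with (18), this gives

$$\sum_{k_0-2\sqrt\delta\le t\le k_0}\|\tilde P_1\tilde g_t\|^2=O_p(\delta^{-3/2})=o_p(1/\delta).$$

On the other hand, $\tilde P_1\tilde g_{k_0+1}=P_0H_0'Bf_{k_0+1}+o_p(1)$. The matrix $P_0H_0'B$ is nonzero, because $[A,B]$ has full row rank. By Assumption 6, $\|\tilde P_1\tilde g_{k_0+1}\|^2>1/\delta$ with probability tending to one.

With probability tending to one, the search window contains $k_0+1$ and starts after $k_0-2\sqrt\delta$. Hence $P(\check k=k_0)\to1$. The case in which only $B$ lacks full row rank is symmetric. ■

### F PROOF OF LEMMAS

**Lemma 1** *Suppose $\phi(s)\ge1$. Let $\Pi$ project on the $\bar r=\max\{r_1,r_2\}$ leading eigenvectors of $K$. The corresponding eigenvalues are at least $s$. With $\gamma=\|\Pi J\Pi\|$, $\psi_0=\|(I-\Pi)\Psi\|$ and $\mu_1=\|\Pi\Psi J\Psi\|$,*

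$$\mu_1\le\mu\le\gamma+2\psi_0\le10\mu_1.$$

**Proof.** Each $\Lambda_j'\Lambda_j$ is a principal submatrix of $K$, so the eigenvalue bound follows by interlacing. In the eigenbasis of $K$, write $\Psi=\operatorname{diag}(\Psi_1,\Psi_2)$ with $\Psi_1$ of order $\bar r$, and partition $J$ conformably. Then $\Psi_1^2\succeq I/2$.

The first two inequalities follow from $\|\Psi\|\le1$ and $\|J\|=1$. Also $\mu_1\ge\|\Psi_1J_{11}\Psi_1\|\ge\gamma/2$. It remains to show $\psi_0\le4\mu_1$.

If $\gamma>1/2$, this holds because $\mu_1>1/4$. If $\gamma\le1/2$, then $J^2=I$ gives $J_{12}J_{12}'=I-J_{11}^2\succeq\frac34I$. The matrix $J_{12}$ has $\bar r$ rows and at most $\bar r$ columns, so it is square with singular values at least $\sqrt{3/4}$. Hence $\mu_1\ge\|\Psi_1J_{12}\Psi_2\|\ge\sqrt{3/8}\,\psi_0$. ■

**Lemma 2** *Let $Z$ be an $N\times q$ matrix with $\|P_\Gamma Z\|\le\varepsilon$, where $\varepsilon>0$. For $v\in\mathbb R^q$, put $\xi=\min\{\|v\|,\|\Gamma v\|/(2\varepsilon)\}$. There is a vector $w$ in the column space of $\Gamma+Z$ such that*

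$$\|w\|\le\|\Gamma v\|+2\|Z\|\xi,\qquad\|\Gamma'w-Kv\|\le8\varepsilon^2\xi.$$

**Proof.** Split the singular value decomposition as $\Gamma=\Gamma_++\Gamma_-$, where $\Gamma_+$ contains the singular values above $2\varepsilon$. Let $\Pi_+$ project on the row space of $\Gamma_+$. Then $\|\Pi_+v\|\le\xi$ and $\|\Gamma_+^\dagger Z\|\le1/2$.

Define $\bar v=(I+\Gamma_+^\dagger Z)^{-1}\Pi_+v$. It satisfies $\|\bar v\|\le2\xi$ and $\bar v=\Pi_+v-\Gamma_+^\dagger Z\bar v$, so it lies in the range of $\Pi_+$. Therefore

$$w:=(\Gamma+Z)\bar v=\Gamma_+v+(I-P_{\Gamma_+})Z\bar v,$$

which gives the first bound. Moreover,

$$\Gamma'w-Kv=\Gamma_-'Z\bar v-\Gamma_-'\Gamma_-v.$$

The first term has norm at most $2\varepsilon\cdot\varepsilon\cdot2\xi$. The second has norm at most $\min\{4\varepsilon^2\|v\|,2\varepsilon\|\Gamma v\|\}=4\varepsilon^2\xi$. ■

**Lemma 3** *Let Assumptions 1–4 hold, with independent blocks. For every $\epsilon>0$ there is $C$ such that, for large $(N,T)$, the following holds with probability at least $1-\epsilon$. For every $v\in\mathbb R^q$ there is $u\in\mathbb R^p$ with*

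$$\|u\|\le C\omega(v),\qquad\|\Gamma'Qu-Kv\|\le C\omega(v).$$

*If $\phi(s)\to\infty$, the last bound can be replaced by $C\eta\,\omega(v)$.*

**Proof.** Fix a regime with $r_j\ge1$ and drop its subscript. Write $X_{\mathcal A}=\Lambda F_{\mathcal A}'+E_{\mathcal A}$, and similarly for $\mathcal B$. Put $P=P_\Lambda$ and $U^\perp=I_n-UU'$. In either block, Assumptions 2–4 give $F'F/n\xrightarrow{p}I$ and

$$\|E\|=O_p(\sqrt T\nu),\quad\|P_\Gamma E\|=O_p(\sqrt T),\quad\|EF\|=O_p(\sqrt{NT}),\quad\|P_\Gamma EF\|=O_p(\sqrt T).\tag{20}$$

*Step 1: the signal discarded by $U$.* We have

$$X_{\mathcal A}'X_{\mathcal B}=X_{\mathcal A}'PX_{\mathcal B}+E_{\mathcal A}'(I-P)E_{\mathcal B}.$$

The projection $P^*$ on the columns of $(I-P)E_{\mathcal A}$ has rank at most $n$ and is independent of $E_{\mathcal B}$. By Assumption 4, the second term has norm at most $\|E_{\mathcal A}\|\|P^*E_{\mathcal B}\|=O_p(T\nu)$. The first term has rank at most $R$. By Weyl's inequality, the $(R+1)$th singular value of the sum, which equals $\|U^\perp X_{\mathcal A}'X_{\mathcal B}\|$, is $O_p(T\nu)$.

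Put $Y=T^{-1/2}PX_{\mathcal A}U^\perp$. The preceding bounds give $\|Y'X_{\mathcal B}\|=O_p(\sqrt T\nu)$. Now use (20) in the identities

$$Y'X_{\mathcal B}=Y'\Lambda F_{\mathcal B}'+Y'PE_{\mathcal B},\qquad Y'Y=T^{-1/2}Y'(\Lambda F_{\mathcal A}'+PE_{\mathcal A})U^\perp.$$

The first gives $\|Y'\Lambda\|\le O_p(1)(\nu+\|Y\|)$. The second gives $\|Y\|^2\le O_p(1)(\|Y'\Lambda\|+\|Y\|)$. Since $\nu\ge1$, we conclude that

$$\|Y\|=O_p(\sqrt\nu),\qquad\|Y'\Lambda\|=O_p(\nu).\tag{21}$$

We will also use the identity

$$\Lambda F_{\mathcal A}'U^\perp=\sqrt T\,Y-PE_{\mathcal A}U^\perp.\tag{22}$$

From here on, all matrices refer to block $\mathcal A$.

*Step 2: arbitrary loadings.* The columns of $XUU'F(F'F)^{-1}=\Lambda+Z_j$ lie in the column space of $Q$, and

$$Z_j=(EUU'-\Lambda F'U^\perp)F(F'F)^{-1}.$$

By (20)–(22), $Z=[Z_1,Z_2]$ satisfies $\|P_\Gamma Z\|\le C_1\sqrt\nu$ and $\|Z\|\le C_1\nu$ with probability at least $1-\epsilon$, for some $C_1\ge1$.

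Apply Lemma 2 with $\varepsilon=C_1\sqrt\nu$. Then $\nu\xi\le\|\Gamma v\|+\sqrt h\|v\|\le2\omega(v)$. Both bounds of that lemma are therefore at most $C\omega(v)$. Take $u=Q'w$, so that $Qu=w$.

*Step 3: the case $\phi(s)\to\infty$.* Multiply (22) by $(\Lambda'\Lambda)^{-1}\Lambda'$. By (20) and (21),

$$\|F'U^\perp\|=O_p\big(\sqrt T(\nu/s+s^{-1/2})\big)=O_p(\sqrt T\eta),$$

because $s\ge1$ and $1/\phi(s)=1/s+h/s^2$. As $\eta\to0$, we have $F'UU'F/n\xrightarrow{p}I$.

This time use $XUU'F(F'UU'F)^{-1}=\Lambda+Z_j$, whose columns again lie in the column space of $Q$. Here

$$Z_j=(EF-EU^\perp F)(F'UU'F)^{-1}.$$

By (20), $\|P_\Gamma Z_j\|=O_p(T^{-1/2}+\eta)$ and $\|Z_j\|=O_p(\sqrt h+\nu\eta)$. So, with probability at least $1-\epsilon$, $\|P_\Gamma Z\|\le C_1\eta$ and $\|Z\|\le C_1(\sqrt h+\eta)$ for some $C_1$.

Apply Lemma 2 with $\varepsilon=C_1\eta$. Then $2\|Z\|\xi\le2C_1\sqrt h\|v\|+\|\Gamma v\|$ and $8\varepsilon^2\xi\le4C_1\eta\|\Gamma v\|$. Taking $u=Q'w$ completes the proof. ■
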